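\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\et}{e_\triangle}
\newenvironment{proof}{\noindent Proof.\quad}{\hfill$\square$\medskip}
\begin{document}

\title{Optimal circumference and strong coupling free energy for the
one component plasma on a soft cylinder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Computations of Can, Forrester, T\'ellez and Wiegmann at the couplings
$\Gamma=4,6,8$ suggested that the two-dimensional one-component plasma on a
soft cylinder, at fixed density, has least free energy when the circumference
$W$ is of order $\sqrt N$. We prove that this does not extend to strong
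coupling. For all sufficiently large $\Gamma$ and all $N\ge C\Gamma$, every
minimizing circumference is within $\Gamma^{-c}$ of a single spacing of the
triangular lattice. Circumferences outside this window lose at least $k_BT/20$
per particle. The main step is a lower bound on the free energy at large
$\Gamma$, uniform in $N$ and $W$. It is attained up to $O(\Gamma^{-c})$ per
particle on long cylinders commensurate with the lattice, where it justifies
the harmonic approximation. For commensurate $W$ between a constant and a small
power of $\Gamma$, the finite size correction predicted to be $+\pi/(6W^2)$ is
shown to have the opposite sign. The proofs use the recent theorem that the
triangular lattice is universally optimal.
\end{abstract}

\section{Introduction}
The squared modulus of the Laughlin state at filling $1/m$ on a cylinder is
proportional to the Boltzmann factor $e^{-\Gamma U}$ of the two-dimensional
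one-component plasma at $\Gamma=2m$. Take unit background density,
circumference $W$ and length $L=N/W$, and write $z_j=x_j+iy_j\in\C/W\Z$. Then
\begin{equation}\label{U}
U=\pi\sum_{j=1}^N\Big(y_j-\frac L2\Big)^2
-\sum_{j<k}\log\Big|2\sin\frac{\pi(z_j-z_k)}W\Big|
+\frac N2\log\frac W{2\pi}+\frac{\pi NL^2}{12}.
\end{equation}
The cylinder is soft, meaning that each $y_j$ ranges over the whole line. For
any $\Gamma>0$ the free energy is given by
\[
\beta F_{N,\Gamma}(W)=-\log Z_{N,\Gamma}(W),\qquad
Z_{N,\Gamma}(W)=\frac1{N!}\int_{(\C/W\Z)^N}e^{-\Gamma U}.
\]

In their study of the edge density, Can, Forrester, T\'ellez and Wiegmann
\cite[\S3.3]{CFTW} computed this function of $W$ for $\Gamma=4,6,8$ and small
$N$. Apart from two cases with $N\le3$ they found a single minimum, at a
circumference of order $\sqrt N$, and they took this as a sign that thick
cylinders are more stable than thin ones. They also tested a large $N$
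expansion proposed for general $\Gamma$ \cite[eq.~(3.3)]{CFTW}. Its universal
term comes from the prediction \cite{Fo91} that the free energy per particle of
an infinitely long cylinder satisfies
\begin{equation}\label{pred}
\beta f_W-\beta f\sim\frac{\pi}{6W^2}
\end{equation}
for large $W$, where $\beta f$ is the bulk value. At $\Gamma=2$ this is an
identity, so the free energy decreases with $W$.

Our aim is to show where this picture stops. Let
\[
\Lambda=a(\Z+\omega\Z),\qquad\omega=e^{i\pi/3},\qquad a^2=2/\sqrt3,
\]
be the triangular lattice of unit density, and call $W$ \emph{commensurate} if
it is the length of a nonzero vector of $\Lambda$. On the cylinder $W=a$ the
lattice is a zigzag chain with one particle in each row. We prove that there
are constants $c_0,C,\Gamma_0>0$ such that, for $\Gamma\ge\Gamma_0$ and
$N\ge C\Gamma$,
\begin{equation}\label{main}
\beta F_{N,\Gamma}(W)\ge\beta F_{N,\Gamma}(a)+\frac N{20}
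\qquad\text{whenever}\quad|W-a|>\Gamma^{-c_0}.
\end{equation}
Thus at each fixed large coupling the optimal circumference stays bounded as
$N\to\infty$. All long commensurate cylinders have the same ground state energy
per particle, so it is entropy that selects the chain.

To see this selection the free energy per particle must be known beyond the
terms of order $\Gamma$ and $\log\Gamma$. Put
$\beta f_W=\liminf_{N\to\infty}\beta F_{N,\Gamma}(W)/N$ and
$\beta f=\liminf_{W\to\infty}\beta f_W$. For $\Gamma\ge\Gamma_0$, and uniformly
over commensurate $W$, we obtain
\begin{align}
\beta f&=\Gamma\et+\log(\Gamma/2)+S_\infty+O(\Gamma^{-c_0}),\label{bulk}\\
\beta f_W-\beta f&=-\frac{\pi}{6W^2}+O(W^{-3}+\Gamma^{-c_0}).\label{cas}
\end{align}
Here $\et$ is the Madelung energy (\ref{mad}) and $S_\infty$ is the phonon
integral (\ref{S}). Hence (\ref{pred}) cannot set in before $W$ exceeds a power
of $\Gamma$. We also show that, for $\Gamma\ge\Gamma_0$ and $N$ large, the
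number of local minima in $W$ is at least a power of $\Gamma$. No numerical
value of $\Gamma_0$ is obtained. In particular nothing is claimed about
$\Gamma=4,6,8$, or about the limit $W\to\infty$ in (\ref{pred}) at fixed
$\Gamma$.

The one deep input is the universal optimality of $\Lambda$, conjectured by
Cohn and Kumar \cite{CK07} and proved in the preprints \cite{OA1,OA2}. The
passage from it to the Coulomb energy, by superposing Gaussians, is due to
Petrache and Serfaty \cite{PS20}. These results, and the later ones on
uniqueness and rigidity \cite{FP26,Ri26}, concern zero temperature. At positive
temperature the bulk free energy is known through a variational formula and as
a limit over boxes \cite{LS17,AS21}. The harmonic approximation for the plasma
goes back to Alastuey and Jancovici \cite{AJ81}; we know of no proof of it in
the literature. The value $-\pi/6$ is the one expected from a massless scalar
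field \cite{BCN86}, here the shear mode. On the cylinder, broken translation
symmetry is known at all couplings \cite{AJJ10}, while the exact free energy
expansions \cite{CFS83,SF26} are restricted to $\Gamma=2$.

In Section \ref{S2} the soft cylinder is compared with a family of twisted
tori. Section \ref{S3} treats the phonon integrals and shows that the chain has
the largest vibrational entropy. The bounds on the free energy are proved in
Section \ref{S4}, where local crystalline order is extracted from the bare
statement of universal optimality by analytic continuation in the width of the
Gaussian. Section \ref{S5} deduces (\ref{main})--(\ref{cas}). Throughout, $c$
and $C$ are positive absolute constants which may change from line to line.

\section{The cylinder and twisted tori}\label{S2}
Put $\theta(t)=\sum_{R\in\Lambda\setminus\{0\}}e^{-t|R|^2}$. We use the
following special case of the main theorem of \cite{OA1,OA2}.

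\begin{quote}
\textbf{(UO)} Let $Y\subset\C$ be a finite union of cosets of a lattice, with
one point per unit area. For every $t>0$, the mean over $\xi\in Y$ of
$\sum_{\xi'\in Y\setminus\{\xi\}}e^{-t|\xi-\xi'|^2}$ is at least $\theta(t)$.
\end{quote}

Repeat a configuration on the cylinder with the period $\tau+iL$, where
$\tau\in\mathbb R$, and define
\[
E^\tau_t=\frac12\sum_{j,k}\,\sideset{}{'}\sum_{n,m\in\Z}
e^{-t|z_j-z_k-nW-m(\tau+iL)|^2}-\frac N2\theta(t),\qquad
H^\tau=\int_0^\infty E^\tau_t\,\frac{dt}{2t}.
\]
The prime omits the terms with $j=k$ and $n=m=0$. By (UO) and continuity,
$E_t^\tau\ge0$ for every configuration. The same then holds for its mean $E_t$
over $\tau\in[0,W]$. Set $q=e^{-\pi\sqrt3}$ and
\begin{equation}\label{mad}
\et=\frac12\log\frac a{2\pi}+\frac{\pi}{12a^2}
-\sum_{m\ge1}\log\big(1-(-q)^m\big)=-0.660\ldots
\end{equation}
We also need $B_2(s)=s^2-s+\frac16$ and
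\[
g(z)=\frac{\pi|y|}W-\log\Big|2\sin\frac{\pi z}W\Big|
=\sum_{l\ge1}\frac1l\,e^{-2\pi l|y|/W}\cos\frac{2\pi lx}W .
\]

\begin{lemma}\label{L1}
Let $\bar y=\frac1N\sum_jy_j$ and $s_{jk}=|y_j-y_k|/L$, and let $\{\cdot\}$
denote the fractional part. For distinct points and every $\tau$,
\begin{align}
U-N\et={}&H^\tau+\pi N\Big(\bar y-\frac L2\Big)^2
+\frac{\pi L^2}{2N}\sum_{j,k}\big(B_2(s_{jk})-B_2(\{s_{jk}\})\big)\nonumber\\
&-\frac12\sum_{j,k}\sum_{m\ne0}g\big(z_j-z_k-m(\tau+iL)\big).\label{id}
\end{align}
Consequently
\begin{equation}\label{low}
U-N\et\ge\int_0^\infty E_t\,\frac{dt}{2t}.
\end{equation}
\end{lemma}

\begin{proof}
Rearranging (\ref{U}) gives
\[
U=\frac N2\log\frac W{2\pi}+\sum_{j<k}g(z_j-z_k)
+\frac{\pi L^2}{2N}\sum_{j,k}B_2(s_{jk})+\pi N\Big(\bar y-\frac L2\Big)^2 .
\]
Write $\sum_ne^{-t|z-nW|^2}=W^{-1}\sqrt{\pi/t}\,e^{-ty^2}+g_t(z)$. Poisson
summation, in $n$ and in $m$ respectively, shows that
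\[
\int_0^\infty g_t(z)\frac{dt}{2t}=g(z),\qquad
\int_0^\infty\Big(\frac{\sqrt{\pi/t}}W\sum_me^{-t(y-mL)^2}-\frac\pi{tN}\Big)
\frac{dt}{2t}=\frac{\pi L^2}NB_2(\{|y|/L\}).
\]
The part of $H^\tau$ not covered by these formulas is
\[
\frac N2\int_0^\infty\Big(g_t(0)-1-\theta(t)+\frac\pi t\Big)\frac{dt}{2t}.
\]
This converges. Since $g_t(0)$ is a function of $tW^2$ running from $0$ to $1$,
it equals $\frac N2\log W$ plus a constant multiple of $N$. So (\ref{id}) holds
with some constant in place of $\et$. The case $N=1$, $W=a$, $\tau=a/2$, in
which $H^\tau=0$, identifies the constant as (\ref{mad}). Finally,
$B_2(s)\ge B_2(\{s\})$ for $s\ge0$, and the last term of (\ref{id}) has mean
zero in $\tau$. This gives (\ref{low}).
\end{proof}

The solvable coupling $\Gamma=2$ allows us to restrict attention to the set
\[
\mathcal A=\{U\le N(\et+\Gamma^{-1/2})\}.
\]
Let $d(y)$ be the distance from $y$ to $[0,L]$.

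\begin{lemma}\label{L2}
For $\Gamma\ge2$, the complement of $\mathcal A$ contributes at most
$e^{-N(\Gamma\et+\sqrt\Gamma-C)}$ to $Z_{N,\Gamma}(W)$. If $\mathcal A$ is not
empty then $W\ge c$ and $L\ge c$, and $\sum_jd(y_j)^2\le CN$ on $\mathcal A$.
\end{lemma}

\begin{proof}
By \cite{CFS83}, $Z_{N,2}=(\sqrt2\,\pi e^{-\pi/(6W^2)})^N\le C^N$. The first
claim follows by writing $e^{-\Gamma U}=e^{-(\Gamma-2)U}e^{-2U}$. By the same
reference, $e^{-2U}/Z_{N,2}$ is the determinant of a positive semidefinite
matrix with diagonal entries
\[
\frac{\sqrt2}W\sum_{m=0}^{N-1}e^{-2\pi(y_j-(m+1/2)/W)^2}
\le\min\Big(\sqrt2L,\,1+\frac{\sqrt2}W\Big)e^{-2\pi d(y_j)^2}.
\]
The other claims follow from Hadamard's inequality, since $e^{-2U}\ge c^N$ on
$\mathcal A$.
\end{proof}

\section{Harmonic properties of the triangular lattice}\label{S3}
\subsection{Introductory remarks}
The characters of $\Lambda$ are
$\chi_\kappa(R)=e^{\pi(\bar\kappa R-\kappa\bar R)}$ with $\kappa\in\C/\Lambda$.
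We take $\kappa$ in the Voronoi cell, so that $|\kappa|^2\le a^2/3$. For
$w\in\Lambda\setminus\{0\}$, let $\langle\cdot\rangle_w$ be the mean over the
subgroup $\{\chi_\kappa(w)=1\}$, which is dual to the rolled up lattice
$\Lambda/w\Z$. Let $\langle\cdot\rangle_\infty$ be the mean over $\C/\Lambda$.

The subgroup consists of parallel lines at spacing $1/|w|$, and its Haar
measure is $1/|w|$ times length. Hence, uniformly in $w$ and including
$w=\infty$,
\begin{equation}\label{disc}
\langle\mathbf 1_{|\kappa|<r}\rangle_w\le Cr .
\end{equation}
Suppose that $F$ is continuous apart from an at most logarithmic singularity at
$0$, with Fourier coefficients $\hat F(R)$. Its means over the cosets of the
subgroup form a continuous function on a circle. Therefore
\begin{equation}\label{poi}
\langle F\rangle_w=\sum_{m\in\Z}\hat F(mw)
\end{equation}
whenever the series converges absolutely.

With $\wp$ and $\zeta$ the Weierstrass functions of $\Lambda$, define
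\begin{equation}\label{S}
\Phi(\kappa)=\frac{\wp(\kappa)-(\zeta(\kappa)-\pi\bar\kappa)^2}{2\pi},\qquad
S_w=\frac12\big\langle\log(1-|\Phi|^2)\big\rangle_w .
\end{equation}
Put $\lambda=2\pi|\kappa|^2$ and $G_n=\sum_{R\ne0}(a/R)^{6n}$. By sixfold
symmetry the Laurent series of $\wp$ and $\zeta$ give
\begin{equation}\label{laur}
\frac\kappa{\bar\kappa}\Phi=1-\frac\lambda4
+\frac1\lambda\sum_{n\ge1}A_n\Big(\frac\kappa a\Big)^{6n},\qquad
A_n=(6n+1-\lambda)G_n-\sum_{i=1}^{n-1}G_iG_{n-i}.
\end{equation}
In particular $\Phi$ is bounded and $|\Phi|^2$ is Lipschitz. We shall compare
$1-|\Phi|^2$ with the symbol of the lattice Laplacian,
\[
\sigma(\kappa)=\sum_{R=a,\,a\omega,\,a\omega^2}\big(1-\re\chi_\kappa(R)\big),
\qquad c|\kappa|^2\le\sigma\le C|\kappa|^2 .
\]

\subsection{The dynamical matrix}
For $\kappa\ne0$ define the real symmetric $2\times2$ matrices
\[
D_t=\sum_{R\ne0}\big(1-\re\chi_\kappa(R)\big)\nabla^2e^{-t|R|^2},\qquad
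D=\int_0^\infty D_t\frac{dt}{2t},\qquad D^{(b)}=\int_{1/b}^bD_t\frac{dt}{2t}.
\]
The evaluation of $D$ by elliptic functions is due to Tkachenko \cite{Tk66}. We
include a proof to fix the normalization.

\begin{lemma}\label{L3}
The quadratic form of $D$ is $v\mapsto\pi|v|^2-\pi\re(\Phi v^2)$, $v\in\C$.
Thus $D$ has eigenvalues $\pi(1\pm|\Phi|)$.
\end{lemma}

\begin{proof}
The function $\zeta(\kappa)-\pi\bar\kappa$ is odd and periodic, and its
$\bar\kappa$ derivative is $\pi(\delta_0-1)$. Its Fourier series is therefore
$\sum_{R\ne0}\chi_\kappa(R)/R$. We have
$\partial_{\bar\kappa}\Phi=\zeta-\pi\bar\kappa$ away from $0$, and also as
distributions because $\Phi$ is bounded. The mean of $\Phi$ vanishes by
symmetry, so
\begin{equation}\label{four}
\hat\Phi(0)=0,\qquad\hat\Phi(R)=\frac1{\pi R^2}\quad(R\ne0).
\end{equation}
On the other hand,
\[
\int_\epsilon^\infty\nabla^2e^{-t|R|^2}[v,v]\frac{dt}{2t}
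=e^{-\epsilon|R|^2}\Big(\epsilon|v|^2+(1+\epsilon|R|^2)\re\frac{v^2}{R^2}\Big).
\]
Multiply by $1-\re\chi_\kappa(R)$, sum over $R$ and let $\epsilon\to0$. The
first term gives $\pi|v|^2$ by Poisson summation. In the second, the part
without $\chi_\kappa$ vanishes by symmetry. The remaining part is the
convolution of $-\pi\re(\Phi v^2)$ with an approximate identity.
\end{proof}

\begin{lemma}\label{L4}
For large $b$ we have $c\sigma\le D^{(b)}\le D\le2\pi$, and hence
$-C\le S_w\le0$. Moreover, for $\epsilon>0$ and uniformly in $w$ including
$w=\infty$,
\begin{align}
\tfrac12\langle\log\det D^{(b)}\rangle_w&\ge\log\pi+S_w-Cb^{-1/4},\label{tr1}\\
\tfrac12\langle\log\det(D+\epsilon)\rangle_w&\le\log\pi+S_w+C\sqrt\epsilon.
\label{tr2}
\end{align}
\end{lemma}

\begin{proof}
Apply (UO) to the displaced lattice $R+v\re\chi_\kappa(R)$, with $\kappa$ of
finite order and $v$ small. The second order term gives $D_t\ge0$, and this
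extends to all $\kappa$ by continuity. Since $D$ has trace $2\pi$, we get
$D^{(b)}\le D\le2\pi$.

Now $\nabla^2e^{-t|R|^2}=(4t^2R\otimes R-2t)e^{-t|R|^2}$. The three numbers
$|1-\chi_\kappa(R)|$ with $R=a,a\omega,a\omega^2$ obey the triangle inequality,
so two of them exceed $c\sqrt\sigma$. The terms $R\otimes R$ with $|R|=a$
therefore contribute at least $ct^2e^{-ta^2}\sigma$ to $D_t$. As
$1-\re\chi_\kappa(R)\le C|R|^2\sigma$, the negative terms total at most
$Cte^{-ta^2}\sigma$ for $t\ge1$. So $D_t\ge c\sigma$ on a fixed interval of
large $t$, and $D^{(b)}\ge c\sigma$.

The range $t>b$ contributes $O(e^{-b/2})$ to $D$. By Poisson summation the
range $t<1/b$ contributes $O(e^{-\pi^2b|\kappa|^2})$. Hence
$\log\det D-\log\det D^{(b)}$ is $O(1/b)$ for $|\kappa|\ge b^{-1/3}$. Elsewhere
it is at most $C\log(1/|\kappa|)$, and (\ref{disc}) gives (\ref{tr1}). In the
same way (\ref{tr2}) follows from (\ref{disc}) and
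$\log\det(D+\epsilon)-\log\det D\le2\log(1+C\epsilon/|\kappa|^2)$.
\end{proof}

\subsection{Dependence on the circumference}
\begin{lemma}\label{L5}
If $|w|>a$ or $w=\infty$, then
$\langle\log\sigma\rangle_w\ge\log\frac{2+\sqrt3}2$.
\end{lemma}

\begin{proof}
The Fourier coefficients $p_t(R)$ of $e^{-t\sigma}$ are the transition
probabilities of a continuous time simple random walk on $\Lambda$. We have
\[
\langle\log\sigma\rangle_w
=\int_0^\infty\Big(e^{-t}-\sum_mp_t(mw)\Big)\frac{dt}t,
\]
where only $m=0$ is kept if $w=\infty$.

Let $R\mapsto R^*$ be the reflection in the perpendicular bisector of an edge.
It preserves $\Lambda$, and every edge crossing the mirror joins a point to its
image. On the side containing the origin, $p_t(R)-p_t(R^*)$ therefore solves a
heat equation with absorption and nonnegative initial data, so it is
nonnegative. It follows that $p_t(a(j+k\omega))$ is nonincreasing in each of
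$j,k\ge0$.

By symmetry we may take $w=a(j+k\omega)$ with $j,k\ge1$, or with $j\ge2$ and
$k=0$. So it suffices to treat $w=a(1+\omega)$ and $w=2a$. In the first case
the subgroup is a circle on which
$\sigma=2(1-\cos\vartheta)(2+\cos\vartheta)$, and the mean of $\log\sigma$ is
$\log\frac{2+\sqrt3}2$. In the second it is a pair of circles, on which
$\sigma=2(1-\cos\vartheta)$ and $\sigma=4$, and the mean is $\log2$.
\end{proof}

\begin{prop}\label{P1}
If $|w|>a$ or $w=\infty$, then $S_w\ge S_a+\frac1{16}$. Furthermore
\begin{equation}\label{Sw}
S_w=S_\infty-\frac\pi{6|w|^2}+O(|w|^{-3}).
\end{equation}
\end{prop}

\begin{proof}
For $w=a$ the subgroup is the circle $\kappa=a\vartheta/2\pi$, on which
$\Phi\to1$ as $\vartheta\to0$. By (\ref{poi}) and (\ref{four}), the $n$th
Fourier coefficient of $\Phi$ on this circle is the row sum
$\pi/(a\sin\pi n\omega)^2$ for $n\ne0$. Thus $\Phi$ is real there, and
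\[
1-\Phi=4\sqrt3\,\pi\sum_{n\ge1}\frac{-(-q)^n}{(1-(-q)^n)^2}(1-\cos n\vartheta)
\le4\sqrt3\,\pi q\,(1-\cos\vartheta).
\]
For the inequality we dropped the even terms and used
$1-\cos n\vartheta\le n^2(1-\cos\vartheta)$ together with
$q(1+q)^{-2}+\sum_{n\ge3}n^2q^n\le q$. Now $1-\Phi^2\le2(1-\Phi)$, and
$\log(2-2\cos\vartheta)$ has mean zero. Hence
\[
e^{2S_a}\le4\sqrt3\,\pi q<0.0944 .
\]
Appendix \ref{AA} shows that $1-|\Phi|^2\ge0.0578\,\sigma$ everywhere. With
Lemma \ref{L5} this gives $e^{2S_w}>0.1078$ for $|w|>a$ and for $w=\infty$.
The first claim follows, since $\frac12\log(0.1078/0.0944)>0.066$.

For (\ref{Sw}) let $F=\frac12\log(1-|\Phi|^2)$, which is smooth away from $0$.
By (\ref{laur}), near $0$ we have $F=\log|\kappa|+\frac12\log\pi+r(\kappa)$ with
$|\nabla^jr|\le C|\kappa|^{2-j}$ for $j\le3$. So $r$ has integrable third
derivatives, and $\hat F(R)=-1/(2\pi|R|^2)+O(|R|^{-3})$. Substituting in
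(\ref{poi}) gives (\ref{Sw}).
\end{proof}

\section{Strong coupling form of the free energy}\label{S4}
Throughout this section $\Gamma$ is large, and
\[
\varphi(\Gamma)=\Gamma\et+\log(\Gamma/2).
\]

\subsection{Commensurate cylinders}
For $w\in\Lambda\setminus\{0\}$, let $r_w$ be the largest integer with
$w/r_w\in\Lambda$. Constants $C_w$ depend only on $w$.

\begin{lemma}\label{L6}
If $r_w$ divides $N$, then
\[
\beta F_{N,\Gamma}(|w|)\le N\big(\varphi(\Gamma)+S_w+C\Gamma^{-1/8}\big)
+C_w\Gamma .
\]
\end{lemma}

\begin{proof}
Rotate $\Lambda$ so that $w=W>0$. Its rows have spacing $r_w/W$, so it contains
a vector $\tau+iL$. Let $z^0$ be the $N$ points of $N/r_w$ consecutive rows on
the cylinder, centred at height $L/2$. Put $z=z^0+u$, where all $2N$ real
components of $u$ lie in $[-\epsilon,\epsilon]$ and $\epsilon=\Gamma^{-1/4}$.

The last two terms of (\ref{id}) are at most $C_w$. Indeed, the first involves
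only the boundedly many pairs with $|y_j-y_k|>L$, each contributing at most
$\pi(L+1)/(2N)$. The second is a sum of exponentially decaying terms over pairs
on opposite sides of the line $y=0$ or $y=L$.

The function $H^\tau\ge0$ vanishes at $z^0$, and so does its gradient. Its
Hessian there is a convolution on $\Lambda/(W\Z+(\tau+iL)\Z)$, with symbol $D$
at the nonzero characters and $0$ at the trivial one. Since
\begin{equation}\label{third}
\int_0^\infty\big\|\nabla^3e^{-t|\xi|^2}\big\|\frac{dt}t\le C|\xi|^{-3}
\end{equation}
is summable over the lattice, the Taylor remainder is at most $C\epsilon|u|^2$.
Therefore
\[
U\le N\et+\tfrac12\,u\cdot Mu+C_w ,
\]
where $M$ has symbol $D+C\epsilon$ with $C\ge1$. Here we set $D(0)=2\pi$, which
accounts for the centre of mass term in (\ref{id}).

Consider the centred Gaussian vector with covariance $(\Gamma M)^{-1}$. Each
component leaves $[-\epsilon,\epsilon]$ with probability at most
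$2e^{-\Gamma\epsilon^3/2}$. By \v Sid\'ak's inequality \cite{Si67}, a centred
Gaussian vector lies in a symmetric box with probability at least the product
of the marginal probabilities. The $N!$ labellings of the sites give disjoint
regions, so
\[
Z_{N,\Gamma}\ge e^{-\Gamma(N\et+C_w)}\big(1-2e^{-\Gamma^{1/4}/2}\big)^{2N}
(2\pi/\Gamma)^N(\det M)^{-1/2}.
\]
Finally, $N^{-1}\log\det M$ is a Riemann sum of mesh $W/N$ for
$\langle\log\det(D+C\epsilon)\rangle_w$. As $|\Phi|^2$ is Lipschitz, the error
is at most $C_w/(\epsilon N)$, the term $\kappa=0$ included. Now apply
(\ref{tr2}).
\end{proof}

\subsection{Local order at low energy}
From now on $N$ and $W$ are arbitrary. Let $X=\{z_k+nW\}$ be the lift of the
configuration to the plane, regarded also as a counting measure. Let
$\mathcal L$ be $1/W$ times the sum of the length measures on the lines
$\im\xi=y_k+mL$, over all $k$ and all $m\ne0$. Then
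\begin{equation}\label{Et}
2E_t=\sum_j\int e^{-t|\xi-z_j|^2}\,d(X-\delta_{z_j}+\mathcal L)(\xi)-N\theta(t).
\end{equation}
We use two parameters
\[
b=\Gamma^\alpha,\qquad\delta=b^{-12},
\]
where $\alpha>0$ is an absolute constant fixed in the next proof.

Consider two points of $X$ at squared distance $sa^2$. We call them
\emph{close} if $s<1-\delta$ and \emph{bonded} if $|s-1|\le\delta$. A point is
\emph{crowded} if it is close to another. A point $z\in X$ is \emph{regular} if
it is uncrowded, is bonded to six uncrowded points, and satisfies
\begin{equation}\label{reg}
\mathcal L(\{|\xi-z|\le a\})\le\delta,\qquad
\int_{|\xi-z|>b/2}e^{-|\xi-z|^2/(4b)}\,d(X+\mathcal L)(\xi)\le\delta .
\end{equation}

\begin{lemma}\label{L7}
Every configuration in $\mathcal A$ has at most $C\delta N$ irregular
particles.
\end{lemma}

\begin{proof}
Let $\nu$ be the mean over $j$ of the image of $X-\delta_{z_j}+\mathcal L$
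under $\xi\mapsto s=|\xi-z_j|^2/a^2$, and split it accordingly as
$\nu_X+\nu_{\mathcal L}$. The corresponding measure $\nu_\Lambda$ for the
lattice is carried by the positive integers and has mass $6$ at $s=1$. Put
\[
\phi(t)=\int e^{-ts}\,d(\nu-\nu_\Lambda)(s).
\]
By (\ref{Et}), (UO) and (\ref{low}), we have $\phi\ge0$ for $t>0$ and
$\int_0^\infty\phi\,dt/t\le4\Gamma^{-1/2}$. The Laplace transform of $\nu$ is
decreasing, so averaging it over $[t/2,t]$ gives
\begin{equation}\label{apri}
\int e^{-ts}d\nu\le C/t\qquad(0<t\le1).
\end{equation}
Hence $\phi$ is holomorphic and bounded by $C$ for $\re t>1/4$. On $[1,2]$ it
is then Lipschitz with small integral, and so it is at most $C\Gamma^{-1/4}$
there. Apply the two constants theorem in the half plane slit along $[1,2]$. It
provides an absolute $\alpha>0$ such that
\[
|\phi(1+iu)|\le C\Gamma^{-36\alpha}=C\delta^3\qquad(|u|\le2\pi).
\]

As in \cite{Vi17}, a factor $\sin^2\pi s$ produces double zeros on all shells of
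the lattice. Both functions
\[
\psi(s)=e^{-s}(1+s^{-2})\sin^2\pi s,\qquad
h(s)=e^{1-s}\frac{\sin^2\pi s}{\pi^2(s-1)^2}
\]
are integrals of $e^{-(1+iu)s}$ against finite measures on $|u|\le2\pi$.
Therefore
\[
\int\psi\,d\nu\le C\delta^3,\qquad\int h\,d\nu\ge6-C\delta^3 .
\]
Since $\int e^{-x^2}\sin^2\pi(x^2+y^2)\,dx\ge c$ for all $y$, the first bound
implies $\int e^{-s}d\nu_{\mathcal L}\le C\delta^3$. Next,
$\psi\ge c\delta^2$ on $[0,1-\delta]$. Also $h\le C\delta^{-2}\psi$ for
$|s-1|>\delta$, and $h\le e^{1-s}$ everywhere. It follows that
\begin{equation}\label{count}
\nu_X([0,1-\delta))\le C\delta,\qquad
\nu_X([1-\delta,1+\delta])\ge6-C\delta .
\end{equation}

We must discard the bonds with a crowded end. Since $W\ge c$, the cylinder can
be cut into congruent rectangles $Q$ with sides between $c$ and $a/2$. Any two
particles in one rectangle are close. So if $Q$ holds $n_Q$ crowded particles,
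it holds at most $1+n_Q$ particles, and $\sum_Qn_Q^2\le C\delta N$ by
(\ref{count}). The number of bonds in question is at most
$\sum n_Q(1+n_{Q'})\le C\delta N$, where for each $Q$ the sum runs over the
boundedly many lifted rectangles $Q'$ within distance $2a$.

Two bonds from a point to uncrowded points make an angle of at least
$\pi/3-C\delta$, so there are at most six such bonds. By (\ref{count}), all but
$C\delta N$ particles are therefore uncrowded and have exactly six.

The two quantities in (\ref{reg}) have means over the particles of at most
$C\delta^3$ and, by (\ref{apri}), $Cbe^{-b/32}$. Markov's inequality completes
the proof.
\end{proof}

Cover the region $d(y)\le b^2$ by consecutive horizontal bands of height $b^2$.
If $W\le b^2$, these bands are the \emph{blocks}. If $W>b^2$, the blocks are
obtained by cutting each band into $\lceil W/b^2\rceil$ equal rectangles, each
identified with one lift to the plane.

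A \emph{pattern} is a set of blocks $B$, each with a reference lattice
$\xi_B+\gamma_B\Lambda$. The point $\xi_B$ belongs to a fixed grid of mesh
$\delta$ in $B$, and $\gamma_B$ is restricted as follows.
\begin{itemize}
\item If $W>b^2$, then $\gamma_B$ belongs to a fixed grid of mesh $\delta$ on
the unit circle. We put $w_B=\infty$.
\item If $W\le b^2$, then $\gamma_B=W/w_B$ for some
$w_B\in\Lambda\setminus\{0\}$ with $\big||w_B|-W\big|\le b^{-7}$. The reference
lattice then has period $W$.
\end{itemize}
The \emph{sites} of $B$ are the points of its reference lattice that lie in $B$
at distance more than $b$ from the boundary. Their number is $n_B$. A
configuration \emph{fits} the pattern if three things hold for each of its
blocks $B$: all particles in $B$ are regular; each is within $b^{-5}$ of the
reference lattice; and each point of the reference lattice in $B$ is within
$b^{-5}$ of a particle. Every site then has exactly one particle attached.

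\begin{lemma}\label{L8}
Every configuration in $\mathcal A$ fits a pattern with at least $N-CN/b$
sites. If $\mathcal A$ is not empty, there are at most $e^{CN/b}$ patterns.
\end{lemma}

\begin{proof}
Call a particle \emph{deep} if all points of $X$ within distance $10b^2$ of it
are regular. A disc of this radius holds at most $Cb^4$ uncrowded points. By
Lemma \ref{L7}, all but $Cb^{-8}N$ particles are therefore deep.

By the angle bound above, the six neighbours of a regular point are within
$C\delta$ of the vertices of a regular hexagon of side $a$ centred at that
point. The hexagons at two bonded regular points differ in orientation by at
most $C\delta$. We propagate this information, as is usual in crystallization
proofs \cite{Th06}. Let $z$ be deep, and align $z+\gamma\Lambda$, $|\gamma|=1$,
with its hexagon. A point of this lattice within $5b^2$ of $z$ is reached by a
lattice path of at most $6b^2$ steps, which we follow along bonds of $X$. After
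$n$ steps the error is at most $Cn\delta$ in orientation and $Cn^2\delta$ in
position. So each such lattice point is within $Cb^{-8}$ of a regular point of
$X$. These points are uncrowded, and $\Lambda$ has covering radius $a/\sqrt3$.
Hence $X$ has no other points within $4b^2$ of $z$.

If $W\le b^2$, apply this to $z+W\in X$. We obtain $w\in\Lambda\setminus\{0\}$
with $|\gamma w-W|\le Cb^{-8}$, and we replace $\gamma$ by $W/w$. If $W>b^2$,
we round $\gamma$ to its grid. In both cases we round $z$ to the grid of its
block, if it lies in one. The lattice points under consideration move by at
most $Cb^{-6}$. So the configuration fits a pattern made of the blocks that
contain a deep particle.

In each of these blocks at most $Cn_B/b$ particles are unattached. A particle
outside them either is not deep or has $d(y)>b^2$, and by Lemma \ref{L2} there
are at most $Cb^{-4}N$ of the latter. This proves the first claim.

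The existence of a deep particle forces $N\ge cb^2$, and $W,L\le CN$ by Lemma
\ref{L2}. The number of blocks is thus at most
$(L/b^2+3)(W/b^2+1)\le CN/b^2$. Each block offers at most $b^C$ choices.
\end{proof}

\subsection{The lower bound}
We now integrate over the attached particles. No estimate is needed for the
energy of the remaining ones, because (UO) can be applied a second time at the
point where the integrand is largest.

\begin{lemma}\label{L9}
Take a configuration that fits a pattern. Keep the unattached particles fixed,
and let the displacements $u$ of the others from their sites range over
$\mathcal B=\{|u_j|\le b^{-5}\text{ for all }j\}$. Then
\[
\int_{\mathcal B}e^{-\Gamma(U-N\et)}du\le
\prod_B\exp\Big(-n_B\big(\log(\Gamma/2)+S_{w_B}-Cb^{-1/4}\big)\Big).
\]
\end{lemma}

\begin{proof}
Let $E=\int_{1/b}^bE_t\,dt/(2t)$. For every configuration,
$0\le E\le U-N\et$. The pair potential of $E$ is
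$V(\xi)=\int_{1/b}^be^{-t|\xi|^2}dt/(2t)$, and
\begin{equation}\label{V2}
\|\nabla^2V(\xi')\|\le Cb\,e^{-|\xi|^2/(4b)}\qquad\text{if }|\xi'-\xi|\le1 .
\end{equation}
Let $v$ be a variation of $u$, extended by zero to the unattached particles,
and put $v_{jk}=v_j-v_k$. The Hessian of $E$ in the direction $v$ is
\[
\frac12\sum_{j,k}\Big(\sum_n\nabla^2V(z_j-z_k-nW)
+\frac1W\sum_{m\ne0}\int_{\mathbb R}\nabla^2V(z_j-z_k-x-imL)\,dx\Big)
[v_{jk},v_{jk}].
\]
We estimate this at any $u\in\mathcal B$, sorting the pairs by their distance in
the original configuration.

The disc of radius $b/2$ about an attached particle is covered by $Cb^2$ discs
of radius $a$ about regular points. Its $\mathcal L$ measure is therefore at
most $Cb^2\delta$. Combine this with (\ref{reg}), (\ref{V2}) and
$|v_{jk}|^2\le2|v_j|^2+2|v_k|^2$. The integrals, together with the pairs at
distance more than $b/2$, then contribute $O(b^3\delta)|v|^2$.

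Each remaining pair with $v_{jk}\ne0$ lies in a single block $B$ of the
pattern. Its separation is $(\gamma_B/|\gamma_B|)R+O(b^{-5})$ for some
$R\in\Lambda\setminus\{0\}$. By (\ref{third}), dropping the $O(b^{-5})$ costs
$O(b^{-5})|v|^2$. The lattice pairs which involve a site and are still missing
have $|R|>b/3$, and by (\ref{V2}) they can be added at a smaller cost. So the
Hessian is at least
\[
\sum_Bv_B\cdot D_Bv_B-Cb^{-5}|v|^2 .
\]
Here $v_B$ is the restriction of $v$ to $B$, written in the rotated frame. The
matrix $D_B$ is the compression to the sites of $B$ of the convolution operator
$\mathcal D$ with symbol $D^{(b)}$. This operator acts on $\Lambda/w_B\Z$, or
on $\Lambda$ if $w_B=\infty$.

One lattice direction crosses a band in $O(b^2)$ steps. Lemma \ref{L4} and the
discrete Poincar\'e inequality thus give $D_B\ge cb^{-4}$. Hence the Hessian is
at least $(1-C/b)\bigoplus_BD_B$ on all of the convex set $\mathcal B$. Let
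$u^*$ minimize $E$ on $\mathcal B$. Then $E(u^*)\ge0$ and
$\nabla E(u^*)\cdot(u-u^*)\ge0$ on $\mathcal B$, so Taylor's formula yields
\[
\int_{\mathcal B}e^{-\Gamma E}du\le
\prod_B\Big(\frac{2\pi}{\Gamma(1-C/b)}\Big)^{n_B}(\det D_B)^{-1/2}.
\]
Let $(e_i)$ be an orthonormal eigenbasis of $D_B$. Jensen's inequality for the
spectral measures of $\mathcal D$ gives
\[
\log\det D_B=\sum_i\log(e_i\cdot\mathcal De_i)
\ge\sum_ie_i\cdot(\log\mathcal D)e_i
=n_B\langle\log\det D^{(b)}\rangle_{w_B}.
\]
The lemma follows from (\ref{tr1}).
\end{proof}

\begin{prop}\label{P2}
There are constants $c_0,\Gamma_0>0$ such that the following hold for
$\Gamma\ge\Gamma_0$.

{\rm(a)} Let $S(W)$ be the least of $S_\infty$ and the numbers $S_w$ with
$w\in\Lambda\setminus\{0\}$ and $\big||w|-W\big|\le\Gamma^{-c_0}$. Then for all
$N\ge1$ and all $W>0$,
\[
\frac1N\beta F_{N,\Gamma}(W)\ge\varphi(\Gamma)+S(W)-\Gamma^{-c_0}.
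\]

{\rm(b)} If $w\in\Lambda\setminus\{0\}$ and $r_w$ divides $N$, then
\[
\frac1N\beta F_{N,\Gamma}(|w|)\le\varphi(\Gamma)+S_w+\Gamma^{-c_0}
+\frac{C_w\Gamma}N .
\]
\end{prop}

\begin{proof}
Fix $c_0<\min(\alpha/4,1/8)$. Part (b) is then Lemma \ref{L6}.

For (a), consider a pattern from Lemma \ref{L8}, with $m\le CN/b$ unattached
particles. There are $N!/m!$ ways to assign labels to its sites. On
$\mathcal A$ the unattached particles satisfy $\sum d(y_j)^2\le CN$. Since
$W\le CN$, the volume available to them, divided by $m!$, is at most
\[
\frac{e^{CN/b}}{m!}\Big(W\int e^{-d(y)^2/b}dy\Big)^m
\le e^{CN/b}\frac{(CN\sqrt b)^m}{m!}\le e^{CN(\log b)/b}.
\]
For each position of these particles that occurs in a fitting configuration,
Lemma \ref{L9} bounds the integral over the others. In that bound
$S(W)\le S_{w_B}\le0$ and $\sum_Bn_B=N-m$, while
$m\log\Gamma\le CN(\log b)/b$. Summing over the patterns gives
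\[
\frac1{N!}\int_{\mathcal A}e^{-\Gamma U}
\le\exp\Big(-N\big(\varphi(\Gamma)+S(W)-Cb^{-1/4}\big)\Big).
\]
By Lemma \ref{L2}, the complement of $\mathcal A$ adds at most
$e^{-N\sqrt\Gamma/2}$ times the right hand side.
\end{proof}

\section{The optimal circumference and the universal term}\label{S5}
Below, $c_0$ is the exponent in Proposition \ref{P2}, and $\Gamma_0$ is
increased where necessary.

\begin{prop}\label{P3}
Let $\Gamma\ge\Gamma_0$ and $N\ge C\Gamma$. Then {\rm(\ref{main})} holds. In
particular $F_{N,\Gamma}$ attains its minimum over $W>0$, and every minimizer
$W^*$ satisfies $|W^*-a|\le\Gamma^{-c_0}$.
\end{prop}

\begin{proof}
If $|W-a|>\Gamma^{-c_0}$, then $S(W)\ge S_a+\frac1{16}$ by Proposition
\ref{P1}. Since $r_a=1$, Proposition \ref{P2} gives
\[
\frac{\beta F_{N,\Gamma}(W)-\beta F_{N,\Gamma}(a)}N
\ge\frac1{16}-2\Gamma^{-c_0}-\frac{C_a\Gamma}N\ge\frac1{20}.
\]
The minimum is attained because $F_{N,\Gamma}$ is continuous in $W$.
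\end{proof}

In the variable $\tilde W=\rho_bW^2$ of \cite{CFTW}, the minimum is thus at
$\tilde W^*=2/\sqrt3+O(\Gamma^{-c_0})$, however large $N$ is.

\begin{cor}\label{C1}
For $\Gamma\ge\Gamma_0$ the expansion {\rm(\ref{bulk})} holds, and
{\rm(\ref{cas})} holds uniformly over commensurate $W$. In particular,
\[
\beta f_W-\beta f\le-\frac\pi{7W^2}\qquad
\text{for commensurate $W$ with }C\le W\le\Gamma^{c_0/3}.
\]
\end{cor}

\begin{proof}
Proposition \ref{P2}(a) and (\ref{Sw}) give, for all $W\ge a$,
\[
\beta f_W\ge\varphi(\Gamma)+S_\infty-\frac\pi{6W^2}-CW^{-3}-\Gamma^{-c_0}.
\]
For commensurate $W$, part (b) gives the matching upper bound. Letting
$W\to\infty$ proves (\ref{bulk}), and subtracting proves (\ref{cas}).
\end{proof}

The last inequality of the corollary uses only the lower bound on $\beta f$. By
Proposition \ref{P2}(a), it remains true if $\beta f$ is instead any limit of
$\beta F_{N,\Gamma}(W)/N$ along the thick cylinders $W^2\propto N$ of
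\cite{CFTW}.

\begin{cor}\label{C2}
For $\Gamma\ge\Gamma_0$ and all $N$ sufficiently large in terms of $\Gamma$,
the function $W\mapsto F_{N,\Gamma}(W)$ has at least $\Gamma^{c_0/4}$ local
minima.
\end{cor}

\begin{proof}
Take $w=a(n+\omega)$ with $C\le n\le\Gamma^{c_0/3}$, so that $r_w=1$. The
intervals $\big|W^2-|w|^2\big|\le a^2/2$ are disjoint. Their endpoints are at
distance at least $c/n>\Gamma^{-c_0}$ from every commensurate length, so
$S(W)=S_\infty$ there. By Proposition \ref{P2} and (\ref{Sw}), the value of
$\beta F_{N,\Gamma}/N$ at either endpoint exceeds its value at $|w|$ by at
least $cn^{-2}-Cn^{-3}-C_w\Gamma/N$. This is positive for large $N$, so each
interval contains a local minimum.
\end{proof}

\appendix
\section{A lower bound for the phonon determinant}\label{AA}
Here we prove the inequality $1-|\Phi|^2\ge0.0578\,\sigma$ used in Proposition
\ref{P1}.

The classical factorization of the Epstein sum gives
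\[
\sum_{R\ne0}(a/|R|)^6=6\cdot\frac{4\pi^3}{81\sqrt3}\sum_{n\ge1}n^{-3}
=6.3758\ldots
\]
Write $G_n=6+\epsilon_n$. The second shell has $|R|^2=3a^2$, so
$|\epsilon_n|\le0.38\cdot27^{1-n}$. The second and third shells contribute
$-6/27+6/64$ to $\epsilon_1$, and the others contribute at most $0.06$ in
absolute value. Thus $-0.19\le\epsilon_1\le0$ and $\sum_n|\epsilon_n|\le0.21$.

Put $x=|\kappa|^2/a^2\le1/3$, so that $\lambda=4\pi x/\sqrt3<2.42$. The
coefficients in (\ref{laur}) are
\[
A_n=42-6\lambda+(6n+1-\lambda)\epsilon_n-12\sum_{i<n}\epsilon_i
-\sum_{i<n}\epsilon_i\epsilon_{n-i}.
\]
Hence $0\le A_1\le42-6\lambda$, and $|A_n|\le45$ for $n\ge2$. The triangle
inequality in (\ref{laur}) gives
\begin{align*}
1-|\Phi|&\ge\frac\lambda4
-\frac1\lambda\Big((42-6\lambda)x^3+45\cdot\frac{27}{26}\,x^6\Big)\\
&\ge P(x):=1.813x-5.79x^2+6x^3-6.5x^5 .
\end{align*}
The polynomial $P$ is concave on $[0,1/3]$, because $P''=-11.58+36x-130x^3$ and
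$36x-130x^3<7.3$ there. With $x_0=9/(8\pi^2)=0.11398\ldots$ we have
\[
P(0)=0,\qquad P(x_0)=0.1401\ldots,\qquad P(1/3)=0.156\ldots
\]
Therefore $1-|\Phi|\ge0.14\min(1,x/x_0)$.

On the other hand $\sigma\le9/2$, and $1-\cos\vartheta\le\vartheta^2/2$ gives
$\sigma\le4\pi^2x$. Together these say $\sigma\le\frac92\min(1,x/x_0)$. Since
$1-(1-y)^2\ge1.86y$ for $0\le y\le0.14$, we conclude that
\[
1-|\Phi|^2\ge\frac{1.86\cdot0.14}{4.5}\,\sigma\ge0.0578\,\sigma .
\]

\end{document}
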